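\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\Exp}{\mathbb E}
\newcommand{\Ot}{\widetilde O}
\newcommand{\BG}{\mathrm{BG}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\cP}{\mathcal P}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}

\title{A Deterministic Approximation Scheme\\
for the Shapley Value in Bankruptcy Games\\[1ex]
\large --- Almost Linear in the Number of Players and in $1/\varepsilon$ ---}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
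\maketitle

\begin{abstract}
We study how fast the Shapley value of a bankruptcy game with $n$ players
can be approximated with relative error $\varepsilon$ for every player.
The randomized scheme of Yamazaki and Matsui takes
$O(n^3\varepsilon^{-2}\log n)$ arithmetic operations.
We give a deterministic scheme that runs in $\Ot(n+\varepsilon^{-1-\eta})$ time
for each fixed $\eta>0$, and a randomized scheme that runs in
$\Ot(n+\varepsilon^{-1})$ time.
Here $\Ot$ hides a polynomial in $\log(n/\varepsilon)$ and in the maximum bit
length of an input number.
If the estate is at most $\kappa\ge1$ times the smallest claim, then
$\varepsilon^{-1}$ may be replaced by $\sqrt{\kappa/\varepsilon}$ in both bounds.
The output distributes the estate exactly and never awards less to a larger
claim, which settles a problem posed by Yamazaki and Matsui.
For integer data it also lies in the core.
We further show that a scheme running in $\Ot(n+\varepsilon^{-\gamma})$ time
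would solve 3SUM on $m$ integers in $\Ot(m+m^{3\gamma})$ time.
\end{abstract}

\section{Introduction}

When the assets of a debtor do not cover the debts, some rule must decide how
much each creditor receives.
One natural rule lets the creditors arrive in random order, pays them for as
long as money remains, and awards everybody the expected payment.

O'Neill~\cite{oneill} identified this \emph{random arrival rule} with the
Shapley value of a cooperative game, now called the \textbf{bankruptcy game}.
We refer to Aumann and Maschler~\cite{am} and to the survey~\cite{thomson}
for the theory of these games.

In applications such as the assignment of production quotas~\cite{saavedra},
the number $n$ of claimants is large, and exact evaluation of the rule is
\#P-complete~\cite{aziz}.
Yamazaki and Matsui~\cite[Theorem~6.2]{ym} proved that sampling permutations
is a fully polynomial-time randomized approximation scheme (FPRAS).
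It attains relative error $\varepsilon$ for all players, with probability at
least $1-\delta$, in $O(n^3\varepsilon^{-2}\log(n/\delta))$ arithmetic operations.
Their bound drops to $O(n\varepsilon^{-2}\log(n/\delta))$ when the estate covers
half of the total claim.
They asked for an FPRAS whose output is \emph{monotone}, meaning that a player
whose claim is at least that of another never receives less.

This paper improves their theorem and answers their question.
We measure time in bit operations.
The notation $\Ot$ hides a polynomial in the maximum bit length of an input
number and in the logarithms of $n$ and of the accuracy and confidence parameters.
When a bound involves a fixed $\eta>0$, this polynomial depends on $\eta$.
Comparisons with counts of arithmetic operations therefore refer to input
numbers of polylogarithmic length.
For an estate $E$ and claims $w_1,\dots,w_n$, put
$\kappa=\max\{1,E/\min_i w_i\}$.
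Our results are as follows.
\begin{enumerate}
\item
We give two reductions from 3SUM that relate the exponent of $1/\varepsilon$
to the complexity of that problem.
One concerns arbitrary games, and the other games with $\kappa\le4$
(Section~\ref{sec:hard}).
\item
For integer data, we approximate the Shapley value by short trigonometric sums
(Section~\ref{sec:product}), and we evaluate these sums for all players
together in time nearly linear in $n$ plus their length (Section~\ref{sec:eval}).
\item
Our main result is a pair of schemes with relative error $\varepsilon$ for all
players (Theorem~\ref{thm:main} and Corollary~\ref{cor:rational}).
With $M_\varepsilon=\min\{1/\varepsilon,\sqrt{\kappa/\varepsilon}\}$, their
running times are
\[
 \Ot(n+M_\varepsilon^{1+\eta})\ \text{ (deterministic, any fixed $\eta>0$)}
 \qquad\text{and}\qquad
 \Ot(n+M_\varepsilon)\ \text{ (randomized)}.
\]
\item
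The output of both schemes is always monotone and sums to $E$.
For integer data it belongs to the core (Section~\ref{sec:scheme}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

We first fix notation, prove three elementary facts, and review earlier work.
We write $x_+=\max\{0,x\}$ and $\chi(x)=\exp(2\pi\ii x)$.

\subsection*{Bankruptcy Game}

\begin{Definition}[Bankruptcy game]
Let $N=\{1,\dots,n\}$ with $n\ge2$, and give each player $i\in N$ a rational
claim $w_i>0$.
Put $w(S)=\sum_{i\in S}w_i$ and $W=w(N)$.
For a rational estate $E$ with $0<E<W$, the game $\BG[E;w_1,\dots,w_n]$ has the
characteristic function $v(S)=(E-w(N\setminus S))_+$.
\end{Definition}

A vector $x$ with $\sum_i x_i=E$ and $0\le x_i\le w_i$ for all $i$ satisfies
$\sum_{i\in S}x_i\ge v(S)$ for every $S\subseteq N$.
Such a vector is therefore in the core.

\subsection*{Shapley Value}

\begin{Definition}[Shapley value~\cite{shapley}]
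Order the players uniformly at random, and let $S$ be the set of players before $i$.
The Shapley value of player $i$ is $\phi_i=\Exp[v(S\cup\{i\})-v(S)]$.
\end{Definition}

Let $X_i$ be the total claim of the players after $i$ in this random order.
For $0\le t\le1$, let $X_i(t)$ be the total claim of a random subset of
$N\setminus\{i\}$ that contains each player independently with probability $t$.
Define
\begin{equation}\label{eq:g}
\begin{split}
 g_i(x)&=(E-x)_+-(E-x-w_i)_+=\min\{w_i,(E-x)_+\}\\
       &=\tfrac12\bigl(w_i+|x-E|-|x+w_i-E|\bigr).
\end{split}
\end{equation}
Parts (1) and (2) of the next lemma are standard; the integral is Owen's
formula~\cite{owen}.

\begin{Lemma}\label{lem:basic}
The Shapley value of a bankruptcy game has the following properties.
\begin{enumerate}
\item[\rm(1)] $\phi_i=\Exp[g_i(X_i)]=\int_0^1\Exp[g_i(X_i(t))]\,dt$.
\item[\rm(2)] If $w_i\le w_j$, then $\phi_i\le\phi_j$.
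\item[\rm(3)] If $w_i\le E$, then $\frac{E}{2W}\,w_i\le\phi_i\le w_i$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) The marginal contribution of $i$ equals $g_i(X_i)$.
Generate the order by sorting independent uniform labels from $[0,1]$
in decreasing order.
Given that $i$ has label $t$, the variable $X_i$ is distributed as $X_i(t)$.

(2) The difference $\phi_j-\phi_i$ is a nonnegative combination of the numbers
$v(S\cup\{j\})-v(S\cup\{i\})\ge0$ with $S\subseteq N\setminus\{i,j\}$.

(3) We have $0\le g_i\le w_i$.
Since $w_i\le E$, we also have $g_i(x)\ge w_i(1-x/E)$ for $x\ge0$.
As $\Exp[X_i(t)]\le tW$, it follows that
$\phi_i\ge w_i\int_0^{E/W}(1-tW/E)\,dt=w_iE/(2W)$.
\end{proof}

Exact pseudo-polynomial algorithms for $\phi$ are given in~\cite{aziz,ym},
and a fast one for the related Shapley--Shubik index is given in~\cite{kt}.
The approximation schemes for $\phi$ that we know of all sample
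permutations~\cite{liben,saavedra,ym}.
Ushioda, Tanaka and Matsui~\cite{utm} designed a monotone sampling method for
the Shapley--Shubik index, which motivated the question in~\cite{ym}.

Counting knapsack solutions is a closely related problem.
It has deterministic approximation schemes~\cite{gkm}, so the existence of such
a scheme for $\phi$ is not in itself surprising; our concern is the running time.
For a single knapsack count, Jin, Park and Saha obtained
$\Ot(n^{2.4}\varepsilon^{-1.4})$ arithmetic operations
deterministically~\cite{jps1} and $\Ot(n\varepsilon^{-2})$ time with
randomization~\cite{jps2}.
Chen, Ma, Mao and Zhang~\cite{cmmz} improved the randomized bound to
$O(n+\varepsilon^{-1-\eta})$.

The paper~\cite{cmmz} is the closest to ours in technique.
To estimate one threshold probability under a product distribution, it splits
the threshold into smooth windows at dyadic scales, periodizes them with a
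random period, and evaluates the characteristic function through an
entire-function expansion.
All three devices also appear below.
Building a modulus from small primes, one at a time, is due to Chan and
Lewenstein~\cite{cl}.
Fischer, Kaliciak and Polak~\cite{fkp} and Fischer, Jin and Xu~\cite{fjx} choose
these primes by counting false solutions of 3SUM, and
Algorithm~\ref{alg:select} adapts their method.
What we add is an expansion that can be integrated over $t$ and is shared by
all $n$ players, a computable majorant that permits a deterministic choice of
period for each player, and the second-order error bound behind the term
$\sqrt{\kappa/\varepsilon}$.

\section{Hardness Result}\label{sec:hard}

This section shows what a small exponent of $1/\varepsilon$ would imply for the
following problem. The later sections do not depend on it.
\[
\fbox{\parbox{0.9\textwidth}{
\textbf{Problem 3SUM}\\
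\textbf{Instance:} Integers $a_1,\dots,a_m\in\{1,\dots,U\}$ with $m\ge4$,
and a target $s\in\{3,\dots,3U\}$.\\
\textbf{Question:} Are there distinct indices $j,k,l$ with $a_j+a_k+a_l=s$?
}}
\]

\begin{Theorem}\label{thm:hard}
Let $\gamma>0$, and consider an algorithm that approximates all components of
$\phi$ with relative error $\varepsilon$ in $\Ot(n+\varepsilon^{-\gamma})$ time.
\begin{enumerate}
\item[\rm(1)] If it handles all integer instances, then 3SUM can be solved in
$\Ot(m+m^{3\gamma})$ time.
\item[\rm(2)] If it handles the integer instances with $\kappa\le4$, then 3SUM
can be solved in $\Ot(m+(m^2U)^{\gamma})$ time.
\end{enumerate}
Both reductions are deterministic and make at most three calls to the algorithm.
\end{Theorem}

\begin{proof}
Put $w_j=4U+a_j$ for $j\le m$, and $E_0=12U+s$.
Two of these claims sum to at most $10U$, and four sum to more than
$16U\ge E_0+1$.
So the sets of total claim $E_0$ are exactly the solution triples.
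Let $\nu$ be their number, and let $\nu_i$ be the number of those containing $i$.
Write $\phi_i(E)$ for the Shapley value at estate $E$.
In a game with $n$ players, a given set of $k$ other players is the set of
successors of $i$ with probability $k!(n-1-k)!/n!$.
Player $i$ has at most three successors with probability $4/n$.

(1) Add a player $n=m+1$ with $w_n=1$.
Then $\phi_n(E)=\Pr[X_n\le E-1]$ for integer $E$, and hence
\[
 \phi_n(E_0+1)-\phi_n(E_0)=\Pr[X_n=E_0]=\frac{6\nu}{n(n-1)(n-2)(n-3)}.
\]
This is zero if $\nu=0$, and exceeds $6/n^4$ otherwise.
Both values on the left are at most $4/n$.
Two calls with $\varepsilon=1/(4n^3)$ give their difference within $2/n^4$,
which decides whether $\nu=0$.

(2) Instead add $m+3$ players of claim $12U$, so that $n=2m+3$.
No set containing a new player has total claim $E_0$.
The estates $E_0-1$, $E_0$ and $E_0+1$ all give $\kappa\le4$ and
$\phi_i\le 12U\cdot4/n$.
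By~\eqref{eq:g},
\begin{align*}
 \phi_i(E_0+1)-2\phi_i(E_0)+\phi_i(E_0-1)
 &=\Pr[X_i=E_0]-\Pr[X_i+w_i=E_0]\\
 &=\frac{3(\nu-\nu_i)/m-2\nu_i}{n(n-1)(n-2)}.
\end{align*}
If $\nu=0$, this vanishes for all $i$.
Otherwise some $i$ has $\nu_i\ge3\nu/m>0$, and for this $i$ it is at most $-1/n^3$.
Three calls with $\varepsilon=1/(400n^2U)$ give every second difference within
$192\varepsilon U/n<1/(2n^3)$, which separates the two cases.
\end{proof}

The hypothesis that 3SUM needs essentially quadratic time has been
refuted~\cite{av}, and the best bound we know of has exponent about
$1.92$~\cite{threesum}.
An exponent $\gamma<0.64$ in (1) would improve this bound, and
$\gamma<0.48$ in (2) would improve it for $U=m^2$.
Our randomized scheme attains $\gamma=1$ and $\gamma=1/2$, respectively.
We do not claim that these exponents are optimal.

\section{Relation to Product Games}\label{sec:product}

In this section we approximate $\phi_i$ by trigonometric sums.
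Replacing each $w_i$ by $\min\{w_i,E\}$ changes neither $v$ nor $\kappa$,
and it preserves $E<W$ because $n\ge2$.
Until Theorem~\ref{thm:main} we work under the following assumption.

\begin{Assumption}\label{ass}
The numbers $E,w_1,\dots,w_n$ are positive integers, and $w_i\le E<W$ for all $i\in N$.
\end{Assumption}

Fix an integer $K\ge2$, which will govern the accuracy, and put
\[
 b=\lceil\log_2(nEK)\rceil,\qquad
 H=\{2^l : l\in\mathbb Z,\ -2b\le l\le4b\},\qquad
 T=\begin{cases}6bE/W&(\text{if }6bE/W\le1/2),\\ 1&(\text{otherwise}).\end{cases}
\]
Since $W\le nE$, we have
\begin{equation}\label{eq:param}
 W\le2^b,\qquad 2K\le2^b,\qquad 1/n\le T\le12bE/W.
\end{equation}
All constants in $O(\cdot)$ and $\Theta(\cdot)$ below are absolute.
Let $\mu_i$ be the measure on $\{0,1,\dots,W-w_i\}$ given by
$\mu_i(\{x\})=\int_0^T\Pr[X_i(t)=x]\,dt$.
Its total mass is $T$, which is $O(b\phi_i/w_i)$ by Lemma~\ref{lem:basic}(3).
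This is what will turn additive errors into relative ones.

\begin{Lemma}\label{lem:tail}
For each $i\in N$, we have $\phi_i=\int g_i\,d\mu_i+O(2^{-2b})$ and
$\mu_i(\{x:x>30bE\})\le T\ee^{-6b}$.
\end{Lemma}

\begin{proof}
The first statement is Lemma~\ref{lem:basic}(1) if $T=1$.
Otherwise let $t\ge T$.
Markov's inequality and the bound $1-\ee^{-u}\ge u/2$ on $[0,1]$ give
\[
 \Pr[X_i(t)<E]\le\ee\prod_{j\ne i}\bigl(1-t(1-\ee^{-w_j/E})\bigr)
 \le\exp\Bigl(1-\frac{t(W-w_i)}{2E}\Bigr)\le\ee^{3/2-3b}.
\]
The function $g_i$ is at most $2^b$ and vanishes on $[E,\infty)$.
So the range $t\ge T$ contributes $O(2^{-2b})$ to $\phi_i$.

For $t\le T$, the bound $\ee^u-1\le2u$ on $[0,1]$ gives
$\Exp[\ee^{X_i(t)/E}]\le\ee^{2tW/E}\le\ee^{24b}$.
Hence $\Pr[X_i(t)>30bE]\le\ee^{-6b}$, and the second statement follows.
\end{proof}

Next we introduce two kernels.
The kernel $\psi$ decomposes the absolute values in~\eqref{eq:g} into scales,
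and the positive kernel $\omega$ controls the error.
Define
\[
 \beta(\xi)=\bigl(\min\{2|\xi|-1,\;2-|\xi|\}\bigr)_+,\qquad
 \widehat\psi(\xi)=\frac{\beta(\xi)}{4\pi^2\xi^2},\qquad
 \widehat\omega(\xi)=(1-|\xi|)_+^2,
\]
with $\widehat\psi(0)=0$.
For $f\in\{\psi,\omega\}$, put $f(y)=\int_{\mathbb R}\widehat f(\xi)\chi(\xi y)\,d\xi$.
Both kernels are real and even.

\begin{Lemma}\label{lem:kernel}
For every real $y$, the following hold.
\begin{enumerate}
\item[\rm(1)] $\omega(y)>0$ and $\omega(y)=\Theta(1/(1+y^2))$. Moreover, for $u>0$,
\[
 |\psi(y+u)-\psi(y)|=O(\min\{1,u\})\,\bigl(\omega(y+u)+\omega(y)\bigr).
\]
\item[\rm(2)] For $f\in\{\psi,\omega\}$ and every positive integer $Q$,
\[
 \sum_{m\in Q\mathbb Z}f(y+m)=\frac1Q\sum_{|k|<2Q}\widehat f(k/Q)\chi(ky/Q).
\]
In particular, $\sum_{m\in\mathbb Z}\omega(y+m)=1$.
\item[\rm(3)] If $|y|\le2^b$, then
$\frac12|y|=\sum_{h\in H}h\bigl(\psi(0)-\psi(y/h)\bigr)+O(2^{-2b})$.
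\end{enumerate}
\end{Lemma}

\begin{proof}
(1) Direct integration gives $\omega(0)=2/3$ and
\[
 \omega(y)=\frac1{\pi^2y^2}\Bigl(1-\frac{\sin2\pi y}{2\pi y}\Bigr)\qquad(y\ne0),
\]
which proves the claims about $\omega$.
The functions $\widehat\psi(\xi)$ and $\xi\widehat\psi(\xi)$ are continuous,
compactly supported and piecewise smooth.
Integrating by parts twice shows that $|\psi(y)|$ and $|\psi'(y)|$ are
$O(1/(1+y^2))$.
Now use the triangle inequality if $u\ge1$, and the mean value theorem if $u<1$.

(2) This is the Poisson summation formula.
It applies because $f$ is continuous and $O(1/(1+y^2))$, while $\widehat f$ is
continuous and vanishes outside $(-2,2)$.

(3) We have
\[
 \frac{|y|}2=\int_{\mathbb R}\frac{1-\cos2\pi\xi y}{4\pi^2\xi^2}\,d\xi,\qquad
 h\bigl(\psi(0)-\psi(y/h)\bigr)
 =\int_{\mathbb R}\beta(h\xi)\,\frac{1-\cos2\pi\xi y}{4\pi^2\xi^2}\,d\xi.
\]
Note that $\beta(\xi)+\beta(\xi/2)=1$ for $1\le|\xi|\le2$.
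Thus $\sum_{h\in H}\beta(h\xi)$ lies in $[0,1]$, and it equals $1$ for
$2^{-4b}\le|\xi|\le2^{2b}$.
The first integrand lies between $0$ and $\min\{y^2,\xi^{-2}\}$.
Its integral over the remaining frequencies is therefore
$O(2^{-4b}y^2+2^{-2b})=O(2^{-2b})$.
\end{proof}

For $i\in N$, $h\in H$ and $m\in\mathbb Z$, we write $y=(x-E)/h$ and $u=w_i/h$
and define
\begin{align*}
 a_{i,h}(m)&=h\int\bigl(\psi(y+u+m)-\psi(y+m)\bigr)\,d\mu_i(x),\\
 c_{i,h}(m)&=\int\bigl(\omega(y+u+m)+\omega(y+m)\bigr)\,d\mu_i(x).
\end{align*}
On the support of $\mu_i$, both $|x-E|$ and $|x+w_i-E|$ are at most $2^b$.
So \eqref{eq:g} and Lemmas~\ref{lem:tail} and~\ref{lem:kernel} yield
\begin{gather}
 \phi_i=\frac{Tw_i}2+\sum_{h\in H}a_{i,h}(0)+O(2^{-2b}),\label{eq:decomp}\\
 |a_{i,h}(m)|=O(\min\{w_i,h\})\,c_{i,h}(m),\qquad
 \sum_{m\in\mathbb Z}c_{i,h}(m)=2T.\label{eq:major}
\end{gather}
For a positive integer $Q$, called a \emph{modulus}, put
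\[
 A_{i,h}(Q)=\sum_{m\in Q\mathbb Z}a_{i,h}(m),\qquad
 Z_{i,h}(Q)=\sum_{m\in Q\mathbb Z}c_{i,h}(m),\qquad
 Y_{i,h}(Q)=Z_{i,h}(Q)-c_{i,h}(0)\ge0.
\]
We use $A_{i,h}(Q)$ as a substitute for $a_{i,h}(0)$, and $Y_{i,h}(Q)$ to bound
the resulting error.
Let $\xi_k=k/(Qh)$ and
\[
 F_i(\xi)=\int\chi(\xi x)\,d\mu_i(x)
 =\int_0^T\prod_{j\ne i}\bigl(1-t+t\chi(\xi w_j)\bigr)\,dt.
\]
By Lemma~\ref{lem:kernel}(2),
\begin{align}
 A_{i,h}(Q)&=\frac hQ\sum_{|k|<2Q}\widehat\psi(k/Q)\,\chi(-\xi_kE)\,
      \bigl(\chi(\xi_kw_i)-1\bigr)F_i(\xi_k),\label{eq:A}\\
 Z_{i,h}(Q)&=\frac1Q\sum_{|k|<2Q}\widehat\omega(k/Q)\,\chi(-\xi_kE)\,
      \bigl(\chi(\xi_kw_i)+1\bigr)F_i(\xi_k).\label{eq:Z}
\end{align}
When $T=1$, the factor $(\chi(\xi w_i)-1)F_i(\xi)$ is the Shapley value of $i$
in the complex-valued product game $S\mapsto\prod_{j\in S}\chi(\xi w_j)-1$.
The next theorem thus replaces a bankruptcy game by a combination of product games.

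\begin{Definition}[Good modulus]
A modulus $Q$ is \emph{good} for $(i,h)$ if $Q\ge K$ and $Y_{i,h}(Q)\le T/K$.
\end{Definition}

\begin{Theorem}\label{thm:repr}
There is an absolute constant $C_0\ge1$ with the following property.
Under Assumption~\ref{ass}, let $i\in N$, and let $Q_{i,h}$ be good for $(i,h)$
for each $h\in H$.
If $\widetilde\phi_i$ is within $2^{-2b}$ of
$Tw_i/2+\sum_{h\in H}A_{i,h}(Q_{i,h})$, then
\[
 |\widetilde\phi_i-\phi_i|\le
 C_0b^3\,\frac{\phi_i}K\,\min\Bigl\{1,\frac E{Kw_i}\Bigr\}.
\]
\end{Theorem}

\begin{proof}
Fix $h$, and write $Q=Q_{i,h}$ and $\Delta=|A_{i,h}(Q)-a_{i,h}(0)|$.
By~\eqref{eq:major}, $\Delta=O(\min\{w_i,h\})\,Y_{i,h}(Q)$, and so
$\Delta=O(Tw_i/K)$.
We show that also $\Delta=O(TE/K^2)$.

\smallskip\noindent
\underline{Case 1}: $h\le64bE/K$.
Then $\Delta=O(hT/K)=O(bTE/K^2)$.

\smallskip\noindent
\underline{Case 2}: $h>64bE/K$.
For $0\le x\le30bE$, both $|y|$ and $|y+u|$ are at most $30bE/h<Q/2$.
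For these $x$, Lemma~\ref{lem:kernel}(1) gives
\[
 \sum_{m\in Q\mathbb Z\setminus\{0\}}\bigl(\omega(y+u+m)+\omega(y+m)\bigr)=O(Q^{-2}).
\]
For all other $x$ this sum is at most $2$.
Lemma~\ref{lem:tail} now gives $Y_{i,h}(Q)=O(TQ^{-2}+T\ee^{-6b})=O(T/K^2)$.
Since $w_i\le E$, we obtain $\Delta=O(TE/K^2)$.

\smallskip
Thus the second bound holds up to the factor $b$ from Case~1, and for every $h$
we have $\Delta=O(bT)\min\{w_i/K,E/K^2\}$.
We sum over the $6b+1$ scales and use \eqref{eq:param} and~\eqref{eq:decomp}.
This gives
\[
 |\widetilde\phi_i-\phi_i|
 =O(b^3)\,\frac EW\min\Bigl\{\frac{w_i}K,\frac E{K^2}\Bigr\}+O(2^{-2b}).
\]
The last term is absorbed by the first, because
$2^{-2b}\le1/(nK^2)\le E/(WK^2)$.
Finally, $E/W\le2\phi_i/w_i$ by Lemma~\ref{lem:basic}(3).
\end{proof}

\section{Simultaneous Evaluation for All Players}\label{sec:eval}

Formulas \eqref{eq:A} and~\eqref{eq:Z} contain $\Theta(nQ)$ integrals $F_i(\xi_k)$.
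In this section we evaluate both formulas for all $i$ in time nearly linear
in $n+Q$, without listing these integrals.

\subsection{An Expansion Shared by All Players}

The following is an expansion of Poisson--Charlier type.
It rests on the inequality $|(1+z)\ee^{-z}|\le\ee^{|z|^2/2}$ for complex $z$,
which is standard in Poisson approximation~\cite[Lemma~3.1]{zh} and follows from
$|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$.

\begin{Lemma}\label{lem:charlier}
Let $z_1,\dots,z_n\in\mathbb C$ satisfy $|1+z_j|=1$, and put
$\sigma_s=\sum_{j\in N}z_j^s$.
Define $\rho_0=1$, $\rho_1=0$ and
\begin{equation}\label{eq:rho}
 \rho_l=\frac1l\sum_{s=2}^l(-1)^{s-1}\sigma_s\rho_{l-s}\qquad(l\ge2).
\end{equation}
Then, for every $i\in N$, every $t\in[0,1/2]$ and every integer $D\ge0$,
\[
 \Biggl|\prod_{j\ne i}(1+tz_j)
 -\ee^{t\sigma_1}\sum_{\substack{l,s\ge0\\ l+s\le D}}\rho_l(-z_i)^st^{l+s}\Biggr|
 \le10\cdot2^{-D/2}.
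\]
\end{Lemma}

\begin{proof}
Consider the entire functions
\[
 R(u)=\ee^{-u\sigma_1}\prod_{j\in N}(1+uz_j),\qquad
 R_i(u)=\ee^{-u\sigma_1}\prod_{j\ne i}(1+uz_j).
\]
Near $u=0$ we have $R'(u)/R(u)=\sum_{s\ge2}(-1)^{s-1}\sigma_su^{s-1}$.
Hence the $\rho_l$ are the Taylor coefficients of $R$.
Since $R=(1+uz_i)R_i$, the sum in the statement is the Taylor polynomial of
$R_i$ of degree $D$, evaluated at $t$.

The case $t=0$ is trivial, so let $t>0$.
Put $V=\sum_j|z_j|^2$.
From $|1+z_j|=1$ we get $|z_j|\le2$ and $\operatorname{Re}\sigma_1=-V/2$.
On the circle $|u|=\sqrt2\,t$, we have
\[
 |R_i(u)|=|\ee^{-uz_i}|\prod_{j\ne i}|(1+uz_j)\ee^{-uz_j}|
 \le\ee^{2\sqrt2\,t+t^2V}\le\ee^{\sqrt2}\,\ee^{tV/2},
\]
where the last step uses $t\le1/2$.
By Cauchy's estimate, the term of degree $d$ in the Taylor series of $R_i(t)$
has absolute value at most $\ee^{\sqrt2}\ee^{tV/2}2^{-d/2}$.
Multiplication by $|\ee^{t\sigma_1}|=\ee^{-tV/2}$ removes the dependence on $V$.
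The error is thus at most
$\ee^{\sqrt2}\sum_{d>D}2^{-d/2}=\ee^{\sqrt2}(\sqrt2+1)2^{-D/2}<10\cdot2^{-D/2}$.
\end{proof}

\subsection{The Evaluation Procedure}

We need the nonuniform fast Fourier transform~\cite{dr,ad}.
We include the short proof by Taylor expansion in order to account for bit
operations.

\begin{Lemma}\label{lem:fft}
Let $\alpha_1,\dots,\alpha_n$ be rationals of at most $B$ bits, and let $L$ be a
positive integer.
The matrix $(\chi(\ell\alpha_j))_{|\ell|\le L,\,j\in N}$, or its transpose, can be
applied to a vector of $B$-bit complex numbers, with error at most $2^{-B}$ in
each entry, in $(n+L)\,\poly(B,\log(nL))$ time.
\end{Lemma}

\begin{proof}
Let $G$ be the least power of two with $G\ge8L$.
Write $G\alpha_j=d_j+u_j$ with $d_j\in\mathbb Z$ and $0\le u_j<1$. Then
\[
 \chi(\ell\alpha_j)=\sum_{s\ge0}\frac{(2\pi\ii\ell/G)^s}{s!}\;\chi(\ell d_j/G)\;u_j^s.
\]
As $|2\pi\ell/G|<1$, it suffices to keep $O(B+\log(nL))$ terms.
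To apply one term, we scale entry $j$ by $u_j^s$, add the entries that share a
residue $d_j\bmod G$, perform a fast Fourier transform of length $G$, and scale
the result.
For the transpose we apply the transposed steps in reverse order.
The transform has depth $O(\log G)$, so fixed-point numbers of $O(B+\log(nL))$
bits suffice.
\end{proof}

\begin{Theorem}\label{thm:eval}
Under Assumption~\ref{ass}, let $h\in H$, and let $Q$ and $B$ be positive integers.
The numbers $A_{i,h}(Q)$ and $Z_{i,h}(Q)$, for all $i\in N$, can be computed
deterministically within $2^{-B}$ in $(n+Q)\,\poly(b,B,\log Q)$ time.
\end{Theorem}

\begin{proof}
Put $\alpha_j=w_j/(Qh)$, $\zeta_{jk}=\chi(k\alpha_j)=\chi(\xi_kw_j)$,
$\tau=\min\{T,1/2\}$ and
\[
 J_i(k)=\int_0^\tau\prod_{j\ne i}(1-t+t\zeta_{jk})\,dt.
\]
If $T\le1/2$, then $F_i(\xi_k)=J_i(k)$.
If $T=1$, the substitution $t\mapsto1-t$ on $[1/2,1]$ gives
\begin{equation}\label{eq:reflect}
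 F_i(\xi_k)=J_i(k)+\chi(\xi_kW)\,\zeta_{ik}^{-1}J_i(-k).
\end{equation}
For each $k$ with $|k|<2Q$, we use Lemma~\ref{lem:charlier} with
$z_j=\zeta_{jk}-1$ and $D=2B+8b+D_0$, where $D_0$ is a sufficiently large
absolute constant.

\smallskip\noindent
\underline{Step 1}:
By Lemma~\ref{lem:fft}, compute $\sum_j\chi(\ell\alpha_j)$ for all $|\ell|\le2QD$.
For each $k$ and each $1\le s\le D$, this gives
\[
 \sigma_s(k)=\sum_{l=0}^s\binom sl(-1)^{s-l}\sum_{j\in N}\chi(lk\alpha_j).
\]
Then compute $\rho_0(k),\dots,\rho_D(k)$ from~\eqref{eq:rho}.

\smallskip\noindent
\underline{Step 2}:
For each $k$ and each $0\le d\le D$, compute
$I_d(\sigma)=\int_0^\tau t^d\ee^{t\sigma}\,dt$ at $\sigma=\sigma_1(k)$.
If $|\sigma|\le2$, we may integrate the exponential series termwise.
If $|\sigma|\ge1$, we may use $I_0=(\ee^{\tau\sigma}-1)/\sigma$ and
$I_d=(\tau^d\ee^{\tau\sigma}-dI_{d-1})/\sigma$.
Integrating the bound of Lemma~\ref{lem:charlier} over $t$ shows that
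\begin{equation}\label{eq:J}
 J_i(k)=\sum_{l+s\le D}\rho_l(k)\,I_{l+s}(\sigma_1(k))\,(1-\zeta_{ik})^s+O(2^{-D/2}).
\end{equation}
The sum is a polynomial in $\zeta_{ik}$ whose coefficients do not depend on $i$.
Compute these coefficients.

\smallskip\noindent
\underline{Step 3}:
Substitute \eqref{eq:J}, and \eqref{eq:reflect} if $T=1$, into
\eqref{eq:A} and~\eqref{eq:Z}.
Collect terms using $\zeta_{ik}^s=\chi(sk\alpha_i)$.
Each of the two formulas takes the form
\[
 \sum_{|\ell|\le2Q(D+2)}\lambda_\ell\,\chi(\ell\alpha_i)+O\bigl((1+h)2^{-D/2}\bigr),
\]
with coefficients $\lambda_\ell$ independent of $i$.
Since $h\le2^{4b}$, the error term is at most $2^{-B-1}$.
Evaluate the sum for all $i$ by the transposed case of Lemma~\ref{lem:fft}.

\smallskip
It remains to bound the working precision.
We have $|\sigma_s(k)|\le2^sn$ and, by induction, $|\rho_l(k)|\le(2n)^l$.
Moreover $\operatorname{Re}\sigma_1(k)\le0$.
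On the half-plane $\operatorname{Re}\sigma\le1$, both $I_d$ and its derivative
have absolute value at most $1$.
Step~2 evaluates $I_d$ there, for $|\sigma|=O(n)$, in time polynomial in $b$, $D$
and the number of requested bits.
The other work for one value of $k$ consists of $\poly(D)$ additions and
multiplications of numbers of absolute value at most $2^{\poly(b,D)}$.
It therefore magnifies errors by at most $2^{\poly(b,D)}$.
The sums over $k$ and $\ell$ magnify them by a further factor $\poly(Q,D)$.
Hence $\poly(b,B,\log Q)$ bits keep the total rounding error below $2^{-B-1}$,
and the time bound follows.
\end{proof}

\section{Approximation Schemes}\label{sec:scheme}

It remains to find small good moduli.
We have no fast way to compute $Y_{i,h}(Q)$ itself.
However, $Z_{i,h}(Q)-Y_{i,h}(Q)$ does not depend on $Q$, so
Theorem~\ref{thm:eval} lets us compare moduli with one another.

\subsection{Selection of Moduli}

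In this subsection we fix $h\in H$ and drop it from the subscripts of $c$, $Y$ and $Z$.
For an integer $P\ge2$, let $\cP(P)$ be the set of primes in $(P,2P]$.
By Chebyshev's estimates, $|\cP(P)|=\Theta(P/\log P)$.
A sieve lists this set in $\Ot(P)$ time.

\begin{Lemma}\label{lem:avg}
There is an absolute integer constant $C_1\ge1$ such that, for all $i\in N$ and
all integers $P\ge2$ and $Q\ge1$,
\[
 \frac1{|\cP(P)|}\sum_{p\in\cP(P)}Y_i(Qp)\le\frac{C_1b}P\Bigl(Y_i(Q)+\frac TK\Bigr).
\]
\end{Lemma}

\begin{proof}
If $Qp$ divides $m$, then so do $Q$ and $p$.
A nonzero integer $m$ has at most $\log_2|m|/\log_2P$ divisors in $\cP(P)$.
The left-hand side is therefore at most
\[
 O(1/P)\sum_{m\in Q\mathbb Z\setminus\{0\}}c_i(m)\log_2|m|.
\]
The terms with $|m|\le2^{4b}$ contribute at most $4bY_i(Q)$ to the sum.
On the support of $\mu_i$, both $|y|$ and $|y+u|$ are at most $2^b/h\le2^{3b}$.
So $c_i(m)=O(T/m^2)$ for $|m|>2^{4b}$, and these terms contribute
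$O(bT2^{-4b})=O(bT/K)$.
\end{proof}

Algorithm~\ref{alg:select} builds a modulus one prime at a time.
At each step it sets aside the few players for whom the chosen prime is poor,
and it returns to them in a later round.
For a fixed $\eta>0$, its parameters are
\[
 \Gamma=(32C_1b^2)^{\lceil1/\eta\rceil},\qquad P=16C_1b^2\Gamma,\qquad
 r=\min\{s\in\mathbb Z:\Gamma^s\ge2K\},\qquad \theta_s=2T\Gamma^{-s}.
\]

\begin{algorithm}[ht]
\caption{Deterministic Selection of Moduli}\label{alg:select}
\begin{algorithmic}
\Input An instance satisfying Assumption~\ref{ass}, an integer $K\ge2$,
and a scale $h\in H$.
\Output A modulus $Q_{i,h}$ for each $i\in N$.
\State $N'\gets N$
\While{$N'\ne\emptyset$}
  \State $S\gets N'$ and $Q\gets1$
  \For{$s=1,\dots,r$}
    \State Compute $\widetilde Z_i(Qp)$ within $\theta_s/8$ of $Z_i(Qp)$
           for all $i\in S$ and $p\in\cP(P)$.
    \State $S_p\gets\{i\in S:\widetilde Z_i(Qp)\le
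           \min_{p'\in\cP(P)}\widetilde Z_i(Qp')+\theta_s/2\}$ for each $p\in\cP(P)$
    \State Choose $p$ maximizing $|S_p|$, and set $S\gets S_p$ and $Q\gets Qp$.
  \EndFor
  \State Set $Q_{i,h}\gets Q$ for all $i\in S$, and $N'\gets N'\setminus S$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{lem:det}
For fixed $\eta>0$, Algorithm~\ref{alg:select} runs in $\Ot(n+K^{1+\eta})$ time,
and each $Q_{i,h}$ is good for $(i,h)$.
It returns at most $1+\log_2n$ distinct moduli, each of size $\Ot(K^{1+\eta})$.
\end{Lemma}

\begin{proof}
Consider one round, that is, one iteration of the while loop.
We show by induction that $Y_i(Q)\le\theta_s$ for all $i\in S$ after step $s$.
For $s=0$ this follows from~\eqref{eq:major}.

Let $1\le s\le r$, and let $i\in S$ at the start of step $s$.
The minimality of $r$ gives $\theta_{s-1}>T/K$.
By Lemma~\ref{lem:avg}, the average of $Y_i(Qp)$ over $p\in\cP(P)$ is at most
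$2C_1b\theta_{s-1}/P=\theta_s/(8b)$.
Call $p$ \emph{light} for $i$ if $Y_i(Qp)\le\theta_s/4$.
By Markov's inequality, at least a fraction $1-1/(2b)$ of the primes are light for $i$.
For any $p,p'\in\cP(P)$, we have
\begin{equation}\label{eq:compare}
 \bigl|\bigl(\widetilde Z_i(Qp)-\widetilde Z_i(Qp')\bigr)
      -\bigl(Y_i(Qp)-Y_i(Qp')\bigr)\bigr|\le\theta_s/4.
\end{equation}
If $i\in S_p$, we apply~\eqref{eq:compare} with a light prime $p'$ and obtain
$Y_i(Qp)\le\theta_s/4+\theta_s/2+\theta_s/4=\theta_s$.
This completes the induction.
At the end of the round we have $Y_i(Q)\le\theta_r\le T/K$ for $i\in S$, and
$Q>\Gamma^r\ge K$.
So the assigned modulus is good.

Next we bound the number of rounds.
If $p$ is light for $i$, then \eqref{eq:compare} and $Y_i(Qp')\ge0$ show that $i\in S_p$.
By averaging, the chosen prime satisfies $|S_p|\ge(1-1/(2b))|S|$.
We have $r\le b$ by~\eqref{eq:param}, and $(1-1/(2b))^b\ge1/2$.
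Each round therefore removes at least half of $N'$, and there are at most
$1+\log_2n$ rounds.

Finally, $2P\le\Gamma^{1+\eta}$ and $\Gamma^r<2K\Gamma$.
Every modulus examined is thus at most
$(2P)^r\le(2K\Gamma)^{1+\eta}=\Ot(K^{1+\eta})$.
A round makes at most $rP=\Ot(1)$ calls to Theorem~\ref{thm:eval}.
Since $\theta_s\ge1/(nK\Gamma)$, each call needs only $B=O(b+\log\Gamma)$ bits of accuracy.
\end{proof}

With randomization, a single large prime suffices.

\begin{Lemma}\label{lem:rand}
Let $0<\delta<1$.
Draw $\lceil\log_2(n|H|/\delta)\rceil$ primes independently and uniformly from
$\cP(12C_1bK)$.
Compute $Z_i(p)$ within $T/(4K)$ for each drawn $p$ and each $i\in N$, and let
$Q_{i,h}$ be a drawn prime with the least computed value for $i$.
This takes $\Ot(n+K)$ time.
With probability at least $1-\delta/|H|$, the modulus $Q_{i,h}$ is good for
$(i,h)$ for every $i\in N$.
\end{Lemma}

\begin{proof}
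By Lemma~\ref{lem:avg} with $Q=1$, the average of $Y_i(p)$ is at most $T/(4K)$.
So each draw satisfies $Y_i(p)\le T/(2K)$ with probability at least $1/2$.
With probability at least $1-\delta/|H|$, every player has such a draw.
In that event $Y_i(Q_{i,h})\le T/(2K)+2\cdot T/(4K)=T/K$, and clearly $Q_{i,h}\ge K$.
The time bound follows from Theorem~\ref{thm:eval}.
\end{proof}

\subsection{Accuracy and Monotonicity}

Algorithm~\ref{alg:main} combines the preceding results.

\begin{algorithm}[ht]
\caption{Approximation of the Shapley Value}\label{alg:main}
\begin{algorithmic}
\Input An instance satisfying Assumption~\ref{ass} and a positive integer $M$.
\Output A vector $(\widetilde\phi_1,\dots,\widetilde\phi_n)$.
\State Let $K\ge2$ be the least power of two with
       $K\ge C_0\lceil\log_2(nEK)\rceil^3M$.
\State Define $b$, $H$ and $T$ as in Section~\ref{sec:product}.
\For{each $h\in H$}
  \State Select the moduli $Q_{i,h}$ by Algorithm~\ref{alg:select}
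         or by Lemma~\ref{lem:rand}.
  \State Compute all $A_{i,h}(Q_{i,h})$ within $2^{-2b-1}/|H|$,
         using Theorem~\ref{thm:eval} once per distinct modulus.
\EndFor
\State Output $\widetilde\phi_i=Tw_i/2+\sum_{h\in H}A_{i,h}(Q_{i,h})$,
       rounded to the nearest multiple of $2^{-2b}$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:acc}
Under Assumption~\ref{ass}, the deterministic version of Algorithm~\ref{alg:main}
runs in $\Ot(n+M^{1+\eta})$ time for fixed $\eta>0$, and its output satisfies
\begin{equation}\label{eq:acc}
 |\widetilde\phi_i-\phi_i|\le\frac{\phi_i}M\min\Bigl\{1,\frac E{Mw_i}\Bigr\}
 \qquad(\forall i\in N).
\end{equation}
The randomized version runs in $\Ot(n+M)$ time and satisfies~\eqref{eq:acc}
with probability at least $1-\delta$.
\end{Theorem}

\begin{proof}
We have $K\ge C_0b^3M$ and $K=O(M\log^3(nEM))$.
By Lemmas~\ref{lem:det} and~\ref{lem:rand}, all selected moduli are good,
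always in the first version and with probability at least $1-\delta$ in the second.
Theorem~\ref{thm:repr} then gives~\eqref{eq:acc}.
There are $6b+1$ scales, each with $\Ot(1)$ distinct moduli.
The time bounds therefore follow from the two lemmas and Theorem~\ref{thm:eval}.
\end{proof}

Since $\phi_i\le w_i$, the right-hand side of~\eqref{eq:acc} is at most $E/M^2$.
Thus $M=\lceil\varepsilon^{-1/2}\rceil$ already gives additive error
$\varepsilon E$ for each player, whatever the value of $\kappa$.

We now prove the main theorem.
Recall that $M_\varepsilon=\min\{1/\varepsilon,\sqrt{\kappa/\varepsilon}\}$.
A final rescaling, as in~\cite{liben}, makes the awards sum to $E$.
We apply it to upper estimates, so that no award exceeds its claim.

\begin{Theorem}\label{thm:main}
Fix $\eta>0$.
Given a bankruptcy game with integer data and $0<\varepsilon<1$, a deterministic
algorithm computes in $\Ot(n+M_\varepsilon^{1+\eta})$ time a rational vector
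$\phi^A$ with the following properties.
\begin{enumerate}
\item[\rm(1)] $|\phi^A_i-\phi_i|<\varepsilon\phi_i$ for every $i\in N$.
\item[\rm(2)] $\sum_{i\in N}\phi^A_i=E$.
\item[\rm(3)] If $w_i\le w_j$, then $\phi^A_i\le\phi^A_j$.
\item[\rm(4)] $0\le\phi^A_i\le w_i$ for every $i\in N$, so $\phi^A$ is in the core.
\end{enumerate}
Given also $0<\delta<1$, a randomized algorithm computes in
$\Ot(n+M_\varepsilon)$ time a vector that always satisfies {\rm(2)--(4)} and
satisfies {\rm(1)} with probability at least $1-\delta$.
\end{Theorem}

\begin{proof}
Properties (1)--(4) for the claims $\min\{w_i,E\}$ imply the same properties for
the original claims.
So we may work under Assumption~\ref{ass}.
Put $q=\lceil3/\varepsilon\rceil$, and run Algorithm~\ref{alg:main} with
$M=\min\{q,\lceil\sqrt{\kappa q}\,\rceil\}=O(M_\varepsilon)$.
Define
\[
 x_i=\min\Bigl\{w_i,\ \frac q{q-1}\max_{j:\,w_j\le w_i}(\widetilde\phi_j)_+\Bigr\}
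 \qquad(\forall i\in N).
\]
If $\sum_jx_j<E$, replace $x$ by $(w_1,\dots,w_n)$.
Output $\phi^A_i=Ex_i/\sum_jx_j$.
All $x_i$ are multiples of $2^{-2b}/(q-1)$, so sorting and exact arithmetic take
$\Ot(n)$ time.

In every case $x$ is monotone in the claims, $0\le x_i\le w_i$, and $\sum_jx_j\ge E$.
This proves (2)--(4).

Now suppose that~\eqref{eq:acc} holds.
Then $|\widetilde\phi_i-\phi_i|\le\phi_i\min\{1/M,\kappa/M^2\}\le\phi_i/q$.
Put $\lambda=(q+1)/(q-1)$, and note that $\lambda<1+\varepsilon$.
Taking $j=i$ in the maximum and using $\phi_i\le w_i$ gives $x_i\ge\phi_i$.
Lemma~\ref{lem:basic}(2) gives $x_i\le\lambda\phi_i$.
Since $\sum_j\phi_j=E$, we obtain $E\le\sum_jx_j\le\lambda E$, so $x$ is not replaced.
Hence $1/\lambda\le\phi^A_i/\phi_i\le\lambda$, which proves (1).
\end{proof}

The result extends to the rational data considered in~\cite{ym}, without the
cost of forming a common denominator.

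\begin{Cor}\label{cor:rational}
Theorem~\ref{thm:main}, with property {\rm(4)} omitted, holds for bankruptcy
games with rational data.
\end{Cor}

\begin{proof}
Truncate the claims at $E$, and let $U$ bound all numerators and denominators.
Put $\Lambda=\lceil20n^2U/\varepsilon\rceil$, $E'=\lfloor\Lambda E\rfloor$ and
$w'_i=\lceil\Lambda w_i\rceil$.
These integers define a bankruptcy game whose parameter $\kappa$ is no larger
than before, and $w_i\le w_j$ implies $w'_i\le w'_j$.
Let $\phi'$ be its Shapley value.
By~\eqref{eq:g} and Lemma~\ref{lem:basic}(1), $|\phi'_i-\Lambda\phi_i|\le n$.
By Lemma~\ref{lem:basic}(3), $\phi_i\ge w_i/(2n)\ge1/(2nU)$.
Therefore
\[
 \Bigl|\frac{\phi'_i}{\Lambda\phi_i}-1\Bigr|\le\frac\varepsilon{10},
 \qquad 1\le\frac{\Lambda E}{E'}\le1+\frac\varepsilon{10}.
\]
Apply Theorem~\ref{thm:main} to the integer game with accuracy $\varepsilon/2$,
and multiply the output by $E/E'$.
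Properties (2) and (3) are immediate.
Property (1) follows from $(1+\varepsilon/2)(1+\varepsilon/10)^2<1+\varepsilon$
and $(1-\varepsilon/2)(1-\varepsilon/10)>1-\varepsilon$.
\end{proof}

\section{Conclusion}

We have studied the approximation of the Shapley value of a bankruptcy game with
relative error $\varepsilon$ for all players.
Up to factors polynomial in the bit length of the numbers and in
$\log(n/\varepsilon)$, the results are as follows.
\begin{enumerate}
\item
The randomized bound $n^3\varepsilon^{-2}$ of~\cite{ym} improves to
$n+\varepsilon^{-1}$, and the bound $n+\varepsilon^{-1-\eta}$ is attainable
deterministically for each fixed $\eta>0$.
\item
In both bounds, $\varepsilon^{-1}$ can be replaced by $\sqrt{\kappa/\varepsilon}$.
\item
The output is monotone, as requested in~\cite{ym}, and sums to $E$.
For integer data it is in the core.
\item
A bound $n+\varepsilon^{-\gamma}$ for all integer instances would give the bound
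$m+m^{3\gamma}$ for 3SUM on $m$ integers.
\end{enumerate}

\subsection*{Future Work}
The best exponent of $1/\varepsilon$ remains undetermined, and we do not know
whether the deterministic bound holds with $\eta=0$.
The logarithmic factors in our analysis are large, and we have not implemented
the schemes.
It would be useful to find the range of $n$ and $\varepsilon$ in which they
outperform sampling in practice.

\end{document}
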